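\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}

\title[A higher order restoration model on a grid]
{A higher order restoration model on a grid:\\
continuum limits and the staircase effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite difference versions of the one-dimensional Chan--Marquina--Mulet
regularizer $\int|u'|+\psi(u')|u''|^p$ are studied, in which an even continuous
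weight $\psi$ is evaluated at a symmetric mean of adjacent slopes, such as the
central difference. It is proved that they $\Gamma$-converge to the relaxed
functional of Dal Maso, Fonseca, Leoni, and Morini if and only if
$t^{2p-1}\psi(t)\to+\infty$, in which case that functional admits no edges.
If $t^{2p-1}\psi(t)$ has a finite positive limit, the $\Gamma$-limit is of
Blake--Zisserman type. If it tends to zero, the $\Gamma$-limit is the total
variation. For weights decaying like $t^{-\alpha}$, $\alpha>2p-1$, and a large
fidelity parameter, every noiseless nonaffine $C^2$ datum with positive
derivative produces a diverging number of artificial edges, whose exact order is
determined.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A method for removing noise from an image should keep the edges that are present
and should not invent new ones. The total variation method of Rudin, Osher, and
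Fatemi \cite{ROF} meets the first requirement, but it breaks noisy ramps into
steps. To counter this \emph{staircase effect}, Chan, Marquina, and Mulet
\cite{CMM} added a second order term that is switched off where the gradient is
large. On $I:={]0,1[}$ their regularizer has the form
\begin{equation}\label{Fp}
\F_p(u):=\int_I|u'|\,dx+\int_I\psi(u')|u''|^p\,dx\,,\qquad u\in W^{2,p}(I)\,.
\end{equation}
The original choice is $p=2$ with $\psi$ decaying like $|t|^{-3}$.

Dal Maso, Fonseca, Leoni, and Morini \cite{DFLM} computed the $L^1$ relaxation
$\Fb_p$ of \eqref{Fp} and proved that it does not staircase. If a regular datum is
perturbed by noise tending to zero weakly$^*$ in $L^\infty$, the restored signals
are eventually equi-Lipschitz when $p=1$. When $p>1$ and the fidelity parameter is
large, they are $C^1$-close to the datum \cite[Theorems 4.5 and 4.8]{DFLM}.

Signals are restored on grids, so one would like these results to hold uniformly
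in the mesh size $h$. We determine how far this is possible for the direct
discretization
\begin{equation}\label{central}
\sum_i|u_{i+1}-u_i|+\sum_i h\,\psi\Big(\frac{u_{i+1}-u_{i-1}}{2h}\Big)
\Big|\frac{u_{i+1}-2u_i+u_{i-1}}{h^2}\Big|^p
\end{equation}
and for its variants with other symmetric means inside $\psi$. The weight is
even, continuous, independent of $h$, and admissible in the sense of \cite{DFLM}.
A single jump of height $s$ contributes $2h^{1-2p}\psi(s/2h)|s|^p$ to the second
sum, which draws attention to
\begin{equation}\label{ell}
\ell:=\lim_{t\to+\infty}t^{2p-1}\psi(t)\,.
\end{equation}
To our knowledge this count of powers is what motivated the cubic decay in
\cite{CMM}, and we claim no novelty for it. When the limit exists we prove the
following.
\begin{itemize}
\item[(i)] If $\ell=0$, the $\Gamma$-limit as $h\to0$ is the total variation.
\item[(ii)] If $0<\ell<+\infty$, the $\Gamma$-limit is finite exactly on piecewise
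$W^{2,p}$ functions, and charges at least a fixed amount for each jump or corner.
A large jump $s$ costs $|s|+2\kappa|s|^{1-p}$, with $\kappa$ explicit.
\item[(iii)] If $\ell=+\infty$, the $\Gamma$-limit is $\Fb_p$, but its domain is
just $W^{2,p}(I)$.
\end{itemize}
Whether or not \eqref{ell} exists, if $\Fb_p$ is finite on one discontinuous
function, then the lower $\Gamma$-limit of the scheme is the total variation.
Thus \emph{none of the relaxed functionals of \cite{DFLM} that admit edges is the
limit of its discretization \eqref{central}}. This applies to every weight when
$p=1$.

The regularity theorems of \cite{DFLM} are lost as well. Let $\psi$ decay like
$|t|^{-\alpha}$ with $\alpha>2p-1$, and put
\[
a:=h^{\frac{\alpha+1-2p}{\alpha+3-p}}\,,\qquad\text{so that}\quad h\ll a\ll1\,.
\]
Take any nonaffine $C^2$ datum with positive derivative, no noise, and a large
fixed fidelity parameter. We show that every discrete minimizer has exactly of
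the order of $a^{-3/5}$ jumps of height at least $\delta a$ between adjacent
pixels, for some $\delta>0$. On such data the discrete Rudin--Osher--Fatemi
solution has increments $O(h)$. These edges are therefore created by the term
that was meant to prevent them. For the elastic energy of the graph ($p=2$,
$\alpha=5$) their number is of order $h^{-1/5}$.

In case (ii), which contains the exponents of \cite{CMM}, the grid improves the
model. The functional $\Fb_p$ is then infinite on all discontinuous functions.
The scheme, on the other hand, restores a noisy piecewise $W^{2,p}$ signal
without staircasing and resolves each large edge in one pixel, provided that the
fidelity parameter is large and the noise tends weakly to zero. This balance is
special to one dimension: in the plane the five-point scheme with the same
exponents $\Gamma$-converges to the total variation.

We mention the closest earlier work. Chambolle \cite{Ch} and Morini and Negri
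\cite{MN} obtained free discontinuity energies as limits of first order lattice
energies. Braides \cite{Br} obtained the functional of Blake and Zisserman
\cite{BZ} from second differences. In those papers the potentials are rescaled
with $h$. Here no rescaling is made, the cost of an edge depends on its height,
and the $\Gamma$-limit involves an optimal profile problem. Quantitative
staircasing was established by Gobbino and Picenni \cite{GP} for a singular
perturbation of the Perona--Malik functional, and by Picenni \cite{Pi} for its
discretization. The unperturbed continuum problem there is ill posed, whereas
$\Fb_p$ has regular minimizers for our data. Finally, the condition $\alpha>2p-1$
occurs in \cite[Remark 3.2]{DFLM} and in the work of Grunau and Gulyak \cite{GG},
where it is used to construct functions of finite relaxed energy with jumps and
with Cantor parts, respectively.

Section~\ref{s:zero} fixes the notation and treats case (i).
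Section~\ref{s:pos} treats cases (ii) and (iii) (Theorem~\ref{th:gamma}) and
characterizes convergence to $\Fb_p$ (Corollary~\ref{cor:consistent}). It also
gives a different scheme that always converges to $\Fb_p$. Minimizers are studied
in Section~\ref{s:stair} (Theorems~\ref{th:stair} and~\ref{th:nostair}), and the
planar scheme in Section~\ref{s:plane}.

\section{The case $\ell=0$}\label{s:zero}

In the whole paper $1\le p<+\infty$, and $\psi\colon\R\to{]0,+\infty[}$ is even,
continuous, and bounded, with $\int_\R\psi^{1/p}\,dt<+\infty$. Functionals are
extended by $+\infty$ to $L^1(I)$, and $\Gamma$-limits are taken in $L^1(I)$. We
shall use the fact that lower and upper $\Gamma$-limits are lower semicontinuous
(see \cite{DM}). We write $\TV(u):=|u'|(I)$, $[u]$ for the jump of $u$, and
$\|\cdot\|$ for the norm of $L^2(I)$. The letters $c$ and $C$ denote positive
constants independent of the mesh.

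\subsection{The continuum and the discrete functionals}
Let $\Psi_p(t):=\int_{-\infty}^t\psi^{1/p}\,ds$. We need two facts from
\cite[Theorems 2.5 and 3.4, Remark 3.2]{DFLM}. First, $\Fb_p=\F_p$ on
$W^{2,p}(I)$. Second, let $p>1$, and let $(u')^a$ and $(u')^s$ be the absolutely
continuous and singular parts of $u'$. Then $\Fb_p(u)<+\infty$ if and only if
$u\in BV(I)$, $v:=\Psi_p\circ(u')^a\in W^{1,p}(I)$, and $((u')^s)^\pm$ is
concentrated on $\{\Psi_p^{-1}\circ v=\pm\infty\}$. In that case
\begin{equation}\label{relax}
\Fb_p(u)=\TV(u)+\int_I|v'|^p\,dx\,.
\end{equation}

Fix a seminorm $m$ on $\R^2$ with $m(s,t)=m(t,s)$ and $m(1,1)=1$, and let
$\mu:=m(1,0)$. The triangle inequality gives
\begin{equation}\label{mean}
\tfrac12|s+t|\le m(s,t)\le\mu(|s|+|t|)\,,\qquad
\big|m(s,t)-\mu|s|\big|\le\mu|t|\,.
\end{equation}
The choice $m=\frac12|s+t|$ leads to \eqref{central}. Other examples are
$\frac12(|s|+|t|)$, the quadratic mean, and $\max\{|s|,|t|\}$.

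Let $h:=1/n$, and let $V_n$ be the space of functions that take a constant value
$u_i$ on each cell ${](i-1)h,ih[}$, $1\le i\le n$. For $u\in V_n$ we set
\begin{gather*}
d_i:=u_{i+1}-u_i\,,\qquad \xi_i:=d_i/h\qquad(1\le i\le n-1)\,,\\
m_i:=m(\xi_{i-1},\xi_i)\,,\qquad
e_i:=h^{1-p}\psi(m_i)|\xi_i-\xi_{i-1}|^p\qquad(2\le i\le n-1)\,,
\end{gather*}
and we define
\[
F_n(u):=\sum_i|d_i|+\sum_ie_i=\TV(u)+\sum_ie_i\,.
\]
For a sequence $u^n\in V_n$ we omit $n$ from $d_i$, $\xi_i$, $m_i$, and $e_i$.

\subsection{$\Gamma$-convergence}
When the weight decays fast, isolated jumps carry no second order energy in the
limit.

\begin{theorem}\label{th:zero}
If $\ell=0$, then $F_n$ $\Gamma$-converges to $\TV$. If only
$\liminf_{t\to+\infty}t^{2p-1}\psi(t)=0$, then the lower $\Gamma$-limit of $F_n$
is $\TV$.
\end{theorem}

\begin{proof}
The lower bound follows from $F_n\ge\TV$. For the upper bound it suffices to
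consider a step function $u$ with $N$ jumps, all of the same modulus $s$. Indeed,
a $BV$ function is approximated in $L^1$, together with its total variation, by
continuous piecewise affine functions $y$, and each $y$ by $s\lfloor y/s\rfloor$
as $s\to0$.

Let $s_n\to s$. Move the jumps of $u$ to the nearest grid points and multiply by
$s_n/s$. This gives $u^n\in V_n$ with $u^n\to u$ and, for large $n$,
\begin{equation}\label{steps}
F_n(u^n)=Ns_n+2N\mu^{1-2p}s_n^{1-p}\,t^{2p-1}\psi(t)\,,\qquad t=\mu ns_n\,.
\end{equation}
If $\ell=0$ we take $s_n=s$. In general, let $t_k\to+\infty$ realize the lower
limit of $t^{2p-1}\psi(t)$. Along $n_k:=\lceil t_k/(\mu s)\rceil$ we take
$s_{n_k}:=t_k/(\mu n_k)$.
\end{proof}

\section{The case $\ell>0$}\label{s:pos}

In the first three subsections the limit \eqref{ell} exists and belongs to
${]0,+\infty]}$. Then
\begin{equation}\label{psilow}
\psi(t)\ge c(1+|t|)^{1-2p}\,,
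\end{equation}
and the integrability of $\psi^{1/p}$ forces $p>1$.

\subsection{Compactness}
We show that along sequences of bounded energy the slopes stay bounded, except in
finitely many clusters. Given $u^n\in V_n$, let $w^n$ be the piecewise affine
function with $w^n(ih)=\xi_i$, extended as a constant to $[0,h]$ and $[1-h,1]$.

\begin{theorem}\label{th:comp}
Let $u^n\in V_n$, with $n$ in an infinite set of integers, be bounded in $L^1(I)$
and satisfy $\sup_nF_n(u^n)<+\infty$. Along a subsequence there exist a finite set
$Z\subset[0,1]$, a function $u\in W^{2,p}(I\setminus Z)$, and nonempty sets
$T^n_x\subset\{1,\dots,n-1\}$, $x\in Z$, with union $T^n$, such that $u^n\to u$ in
$L^2(I)$ and
\begin{itemize}
\item[(i)] $|\xi_i|\le C$ for $i\notin T^n$;
\item[(ii)] $|\xi_i|\to+\infty$ and $ih\to x$, uniformly for $i\in T_x^n$;
\item[(iii)] $\max_{i\in T^n_x}|d_i|\ge c$ for every $x\in Z$;
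\item[(iv)] $w^n\to u'$ uniformly and weakly in $W^{1,p}$ on every compact
interval contained in $[0,1]\setminus Z$.
\end{itemize}
If $\ell=+\infty$, then $Z$ is empty.
\end{theorem}

\begin{proof}
By compactness in $BV(I)$ we may assume that $u^n\to u$ in $L^2(I)$.

\noindent\textbf{Step 1:} We bound the relative changes of slope. Set
\[
A_i:=1+\max\{|\xi_{i-1}|,|\xi_i|\}\,,\qquad r_i:=|\xi_i-\xi_{i-1}|/A_i\,.
\]
By \eqref{mean} and \eqref{psilow},
\begin{equation}\label{ei}
e_i\ge c\,(hA_i)^{1-p}r_i^p\,.
\end{equation}
Since $\sum_ihA_i\le1+2\TV(u^n)$, H\"older's inequality yields
\begin{equation}\label{sumr}
\sum_ir_i\le C\Big(\sum_ie_i\Big)^{1/p}\Big(\sum_ihA_i\Big)^{1-1/p}\le C\,.
\end{equation}
Cut $\{1,\dots,n-1\}$ between $i-1$ and $i$ whenever $r_i\ge\frac12$, and call the
resulting pieces \emph{runs}. Their number is bounded by \eqref{sumr}, and
$hA_i\ge c$ at each cut by \eqref{ei}. If $r_i<\frac12$, then
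\[
\big|\log(1+|\xi_i|)-\log(1+|\xi_{i-1}|)\big|\le-\log(1-r_i)\le2r_i\,.
\]
Hence $\max(1+|\xi_i|)\le C\min(1+|\xi_i|)$ on every run.

\noindent\textbf{Step 2:} Along a subsequence the number of runs is constant, and
on each run either the slopes are bounded uniformly in $n$ or
$\min|\xi_i|\to+\infty$. Since $\sum_ih|\xi_i|\le C$, a run of the second kind has
$o(n)$ elements. We may therefore assume that its points $ih$ converge to a single
point. Let $Z$ be the set of these limits, and let $T_x^n$ be the union of the
runs of the second kind that converge to $x$. Then (i) and (ii) hold.

For large $n$ some $i\in T^n_x$ is adjacent to an index outside $T^n$. The two
indices are separated by a cut, so (i) gives $|d_i|\ge c$, which is (iii). For any
such adjacent pair, let $j$ be the larger index. By \eqref{mean} we have
$m_j=(1+o(1))\mu|\xi_i|\to+\infty$, and so
\begin{equation}\label{border}
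e_j=(1+o(1))\,m_j^{2p-1}\psi(m_j)\,\mu^{1-2p}|d_i|^{1-p}\,.
\end{equation}
As $|d_i|$ and $e_j$ are bounded, this is impossible if $\ell=+\infty$. In that
case $Z=\emptyset$.

\noindent\textbf{Step 3:} Let $J\subset[0,1]\setminus Z$ be a compact interval. We
have
\begin{equation}\label{eint}
e_i=\int_{(i-1)h}^{ih}\psi(m_i)|(w^n)'|^p\,dx\,.
\end{equation}
By (i), for large $n$ the functions $w^n$ are bounded in $L^\infty(J)$ and in
$W^{1,p}(J)$ by a constant independent of $J$. Moreover
$(u^n)'=\sum_ih\xi_i\delta_{ih}$, so $w^n-(u^n)'\to0$ in the sense of
distributions in the interior of $J$. This proves (iv), and also that
$u\in W^{2,p}(I\setminus Z)$.
\end{proof}

\subsection{The cost of an edge}
Let $0<\ell<+\infty$. We set
\[
W(s,t):=\ell\,\frac{|s-t|^p}{m(s,t)^{2p-1}}\,,\qquad
\kappa:=\ell\mu^{1-2p}\,,\qquad s_*:=2\big((p-1)\kappa\big)^{1/p}\,,
\]
with $W(0,0):=0$ and $W:=+\infty$ at the other zeros of $m$. Note that
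$W(s,0)=\kappa|s|^{1-p}$ for $s\ne0$, and that by homogeneity
\begin{equation}\label{eW}
e_i=\ell^{-1}m_i^{2p-1}\psi(m_i)\,W(d_{i-1},d_i)\qquad\text{if }m_i>0\,.
\end{equation}

\begin{definition}
A \emph{profile} is a finitely supported sequence $q\colon\Z\to\R$ that is not
identically zero. Its \emph{height} is $\sum_iq_i$. We set
\[
E(q):=\sum_{i\in\Z}\big(|q_i|+W(q_{i-1},q_i)\big)\,,\qquad
\theta(s):=\inf\{E(q):q\text{ is a profile of height }s\}\,.
\]
\end{definition}

\begin{proposition}\label{pr:theta}
The function $\theta$ is finite and lower semicontinuous on $\R$, and
$\inf\theta>0$. If $|s|\ge s_*$, then
\[
\theta(s)=|s|+2\kappa|s|^{1-p}\,,
\]
and every profile of height $s$ with more than one nonzero entry satisfies
$E(q)\ge|s|+2^p\kappa|s|^{1-p}$.
\end{proposition}

\begin{proof}
The profile with the single entry $s\ne0$ has energy $|s|+2\kappa|s|^{1-p}$. The
profile $(1,0,-1)$ shows that $\theta(0)$ is finite. Suppose that $q$ has more
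than one nonzero entry, let $q'$ and $q''$ be the first and the last, and let
$\sigma:=\sum_i|q_i|$. By convexity,
\[
E(q)\ge\sigma+\kappa\big(|q'|^{1-p}+|q''|^{1-p}\big)
\ge\sigma+2^p\kappa\sigma^{1-p}\,.
\]
The right-hand side is bounded away from zero and increases for $\sigma\ge s_*$.
Since $\sigma\ge|s|$, only the semicontinuity remains to be proved.

Let $q^k$ be profiles of heights $s_k\to s$ with bounded energy, translated so
that their first nonzero entry is $q_1^k$. Then $c\le|q_1^k|\le C$ and
$|q^k_2|\le C$. Along a subsequence $(q^k_1,q^k_2)\to(\bar q_1,\bar q_2)$, with
$\bar q_1\ne0$. If $m(\bar q_1,\bar q_2)=0$, then $\bar q_2=-\bar q_1$ by
\eqref{mean}, and $W(q_1^k,q_2^k)\to+\infty$, which is excluded. Hence $W$ is
finite and continuous near $(0,\bar q_1)$ and $(\bar q_1,\bar q_2)$. Adding
$s-s_k$ to $q_1^k$ gives a profile of height $s$ and energy $E(q^k)+o(1)$.
\end{proof}

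\subsection{$\Gamma$-convergence}
Let $PW^{2,p}(I)$ be the set of functions that belong to
$W^{2,p}(I\setminus\Sigma)$ for some finite $\Sigma\subset I$. The smallest such
set, denoted by $\Sigma_u$, consists of the jumps and the corners of $u$. For
$u\in PW^{2,p}(I)$ we define
\[
\B(u):=\int_{I\setminus\Sigma_u}\big(|u'|+\psi(u')|u''|^p\big)\,dx
+\sum_{x\in\Sigma_u}\theta([u](x))\,.
\]

\begin{theorem}\label{th:gamma}
If $0<\ell<+\infty$, then $F_n$ $\Gamma$-converges to $\B$. If $\ell=+\infty$,
then $F_n$ $\Gamma$-converges to $\F_p$, and $\F_p=\Fb_p$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} We prove the lower bound. Let $u^n\to u$. We may assume that
$F_n(u^n)$ has a finite limit and that the conclusions of Theorem~\ref{th:comp}
hold. Let $J$ be a finite union of compact intervals in $I\setminus Z$. By (iv),
the weights $\psi(m_i)$ in \eqref{eint} converge to $\psi(u')$ uniformly on $J$.
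Weak lower semicontinuity gives
\begin{equation}\label{bulk}
\liminf_n\sum_{\operatorname{dist}(ih,J)\le h}(|d_i|+e_i)
\ge\int_J\big(|u'|+\psi(u')|u''|^p\big)\,dx\,.
\end{equation}
If $\ell=+\infty$, then $Z=\emptyset$ and it is enough to let $J$ invade $I$.

Let $\ell<+\infty$ and $x\in Z\cap I$. Define the profile $q^{n,x}$ to be $d_i$ on
$T^n_x$ and zero elsewhere. By (i), for small $\rho>0$ its height differs from
$u^n(x+\rho)-u^n(x-\rho)$ by at most $C(\rho+h)$. By (i) again, $u^n\to u$ locally
uniformly outside $Z$. Hence the height tends to $[u](x)$.

We claim that
\[
e_i=(1+o(1))\,W(q^{n,x}_{i-1},q^{n,x}_i)
\]
uniformly over the pairs $\{i-1,i\}$ that meet $T^n_x$. If only one index belongs
to $T^n_x$, this is \eqref{border}. If both do, it follows from \eqref{eW} once we
know that $m_i\to+\infty$. For slopes of equal sign this follows from
\eqref{mean}. For slopes of opposite signs $|\xi_i-\xi_{i-1}|\to+\infty$, so
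$e_i\le C$ forces $\psi(m_i)\to0$, and again $m_i\to+\infty$.

For large $n$ the terms of $F_n$ attached to different clusters, and those in
\eqref{bulk}, are distinct. Using (iii) at the endpoints and letting $J$ invade
$I\setminus Z$, we obtain
\begin{equation}\label{refined}
\begin{split}
\lim_nF_n(u^n)\ge{}&\int_{I\setminus Z}\big(|u'|+\psi(u')|u''|^p\big)\,dx\\
&+\sum_{x\in Z\cap I}\liminf_nE(q^{n,x})+c\,\#(Z\cap\{0,1\})\,.
\end{split}
\end{equation}
By Proposition~\ref{pr:theta}, $\liminf_nE(q^{n,x})\ge\theta([u](x))$. Since
$\Sigma_u\subset Z$, the right-hand side is at least $\B(u)$.

\noindent\textbf{Step 2:} We prove the upper bound. Let $\ell<+\infty$,
$u\in PW^{2,p}(I)$, and $\Sigma:=\Sigma_u$. The integral in $\B$ is continuous in
$W^{2,p}(I\setminus\Sigma)$. By an approximation that preserves the one-sided
limits of $u$, we may assume that $u$ is $C^2$ up to the boundary on each
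component of $I\setminus\Sigma$.

For each $x\in\Sigma$ take a profile $q^x$ of height $[u](x)$ and finite energy,
supported in $\{0,\dots,k\}$ and with $q^x_0q^x_k\neq0$. Define $u^n\in V_n$ by
$u_1:=u(0+)$, by
\[
d_{\lfloor x/h\rfloor+j}:=q^x_j\qquad(x\in\Sigma,\ 0\le j\le k)\,,
\]
and by $d_i:=hu'(ih)$ for all other $i$. Then $u^n\to u$ boundedly almost
everywhere. By \eqref{border} and \eqref{eW}, the terms of $F_n(u^n)$ that involve
the inserted entries converge to $\sum_xE(q^x)$. The other terms converge to the
integral in $\B(u)$. It remains to minimize over the profiles.

For $\ell=+\infty$ we use the same construction with $\Sigma=\emptyset$. Being a
$\Gamma$-limit, $\F_p$ is then lower semicontinuous, so $\F_p=\Fb_p$.
\end{proof}

\subsection{Comparison with the relaxed functional}
We now drop all assumptions on the limit \eqref{ell}.

\begin{corollary}\label{cor:consistent}
The functionals $F_n$ $\Gamma$-converge to $\Fb_p$ if and only if
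$t^{2p-1}\psi(t)\to+\infty$. If $\Fb_p(u)<+\infty$ for some
$u\notin W^{2,p}(I)$, then the lower $\Gamma$-limit of $F_n$ is $\TV$.
\end{corollary}

\begin{proof}
Let $\ell':=\liminf_{t\to+\infty}t^{2p-1}\psi(t)$. If $\ell'>0$, then
\eqref{psilow} holds and $p>1$. As in \eqref{sumr},
\[
\int_I\frac{|u''|}{1+|u'|}\,dx\le C\big(1+\F_p(u)\big)\,.
\]
A bound on $\F_p(u)$ therefore bounds $u'$ in $L^\infty$, and then in $W^{1,p}$.
Hence the domain of $\Fb_p$ is $W^{2,p}(I)$. Together with
Theorem~\ref{th:zero}, this proves the second assertion.

If $\ell'=+\infty$, Theorem~\ref{th:gamma} gives convergence to $\Fb_p$. If
$0<\ell'<+\infty$, then by \eqref{steps} the lower $\Gamma$-limit is finite on a
nonconstant step function, where $\Fb_p=+\infty$. If $\ell'=0$, it equals $\TV$,
which is smaller than $\Fb_p$ at $u(x)=x^2$.
\end{proof}

The discrepancy comes from evaluating $\psi$ at a single point between two very
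different slopes. It disappears if $\psi^{1/p}$ is averaged between them.

\begin{proposition}
The functionals
\[
\widetilde F_n(u):=\TV(u)+h^{1-p}\sum_i|\Psi_p(\xi_i)-\Psi_p(\xi_{i-1})|^p\,,
\qquad u\in V_n\,,
\]
$\Gamma$-converge to $\Fb_p$ for every $p\ge1$.
\end{proposition}

\begin{proof}
The choice $d_i=hu'(ih)$ shows that the upper $\Gamma$-limit is at most $\F_p$ on
$C^2([0,1])$. By density and relaxation it is at most $\Fb_p$ everywhere.

Now let $u^n\to u$ with $\widetilde F_n(u^n)$ bounded. If $p=1$, join the points
$((i-1)h,u_i)$ by segments, dilate this polygon by $(1-h)^{-1}$, and round its
corners with monotone derivative. This gives functions converging to $u$ on which
$\F_1\le(1-h)^{-1}\widetilde F_n(u^n)+h$, and the lower bound follows.

If $p>1$, the piecewise affine interpolants of the values $\Psi_p(\xi_i)$
converge, along a subsequence, uniformly and weakly in $W^{1,p}(I)$ to some $v$.
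Put $w:=\Psi_p^{-1}\circ v$. Then $\xi_i\to w(x)$ in $\overline\R$ whenever
$ih\to x$. By Fatou's lemma $w$ is finite almost everywhere. Moreover $u'=w\,dx$
on the open set $\{|w|<+\infty\}$, and $\pm u'\ge0$ on the open set $\{\pm w>0\}$.
Thus \eqref{relax} applies to $u$, and we conclude by lower semicontinuity of its
two terms.
\end{proof}

\section{The staircase effect}\label{s:stair}

Given a datum $g\in L^2(I)$ and a fidelity parameter $\lambda>0$, we consider
\begin{equation}\label{min}
\min\big\{F_n(u)+\lambda\|u-g\|^2:u\in V_n\big\}\,.
\end{equation}
Solutions exist by continuity and coercivity. They do not change if $g$ is
replaced by the function $f\in V_n$ formed by its cell averages.

\subsection{The discrete Rudin--Osher--Fatemi model}
We shall compare the solutions of \eqref{min} with the minimizer $\bar u$ of
$R(u):=\TV(u)+\lambda\|u-f\|^2$ on $V_n$. The following computation is a discrete
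form of the calibration in \cite[Proposition 4.1]{DFLM}.

Let $f$ be nondecreasing, define $c_1$ and $c_2$ by
\begin{equation}\label{levels}
2\lambda\int_I(c_1-f)^+dx=1=2\lambda\int_I(f-c_2)^+dx\,,
\end{equation}
and assume that $c_1<c_2$. Let $j_-$ be the last index with $f_i\le c_1$, and let
$j_+$ be the first with $f_i\ge c_2$. Put
\[
\bar u:=\min\{\max\{f,c_1\},c_2\}\,,\qquad
z_i:=2\lambda h\sum_{j\le i}(\bar u_j-f_j)\,.
\]
Then $z_0=z_n=0$ and $0\le z_i\le1$. Moreover $z_i=1$ for $j_-\le i<j_+$, and the
increments of $\bar u$ vanish outside this range. Summation by parts gives
$2\lambda\int_I(u-\bar u)(\bar u-f)\,dx=\TV(\bar u)-\sum_iz_id_i$ for $u\in V_n$.
Hence
\[
R(u)-R(\bar u)=\sum_i(|d_i|-z_id_i)+\lambda\|u-\bar u\|^2\,.
\]
So $\bar u$ is indeed the minimizer of $R$, and \eqref{min} amounts to minimizing
\begin{equation}\label{excess}
X(u):=\sum_i(|d_i|-z_id_i)+\lambda\|u-\bar u\|^2+\sum_ie_i\,.
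\end{equation}
All terms are nonnegative. The first sum vanishes if $u$ is nondecreasing and
$d_i=0$ outside the range $j_-\le i<j_+$.

\subsection{Occurrence of the staircase effect: The case $\alpha>2p-1$}
In this subsection we assume that
\begin{equation}\label{power}
c(1+|t|)^{-\alpha}\le\psi(t)\le C(1+|t|)^{-\alpha}\,,\qquad\alpha>2p-1\,.
\end{equation}
We put $\beta:=\alpha-p>0$ and $a:=h^{(\alpha+1-2p)/(\alpha+3-p)}$. Then $a\to0$,
$a/h\to+\infty$, and
\begin{equation}\label{balance}
h^{1-p}(a/h)^{-\beta}=a^3\,.
\end{equation}
The left-hand side is the order of the second order energy of a jump of height
$a$. The right-hand side is the order of the fidelity cost of a flat step of that
size in a ramp. Across such a step the slope can be changed at no further cost,
which makes steps cheaper than bending. The next theorem counts the resulting
edges. We write
\[
N_\delta(u):=\#\{i:|d_i|\ge\delta a\}\,.
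\]

\begin{theorem}[Artificial edges without noise]\label{th:stair}
Assume \eqref{power}. Let $g\in C^2([0,1])$ be nonaffine, with $g'>0$ on $[0,1]$.
For every sufficiently large $\lambda$ there exist $\delta,c,C>0$ such that, for
all large $n$, every solution $u$ of \eqref{min} satisfies
\[
c\,a^{-3/5}\le N_\delta(u)\le C\,a^{-3/5}\,,\qquad
c\,a^{6/5}\le\|u-\bar u\|\le C\,a^{6/5}\,.
\]
In particular, $\max_i|\xi_i|\ge\delta a/h\to+\infty$.
\end{theorem}

\begin{proof}
Fix a nondegenerate compact interval $K\subset I$ on which $g''\ne0$. As
$n\to\infty$, the levels \eqref{levels} converge to the corresponding levels
$\bar c_1>g(0)$ and $\bar c_2<g(1)$ of $g$. These tend to $g(0)$ and $g(1)$ as
$\lambda\to+\infty$. We fix $\lambda$ so large that $\bar c_1<g<\bar c_2$ on $K$.
For large $n$ we then have $\bar u=f$ on $K$, and $hj_\pm$ converge to distinct
points of $I$. Put
\[
L:=a^{3/5}\,,\qquad G:=\max g'\,,\qquad \zeta:=u-\bar u\,,
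\]
so that $L^5=a^3$ and $a\ll L\ll1$. The constants $c$ and $C$ in the four steps
below do not depend on $\delta\in{]0,1]}$.

\noindent\textbf{Step 1:} We claim that
\begin{equation}\label{upper}
X(u)\le CL^4\,.
\end{equation}
Choose nodes $j_-=j_0<\dots<j_M=j_+$ with $L\le h(j_{k+1}-j_k)\le2L$, so that
$M\le1/L$. Let $y\in V_n$ agree with $\bar u$ at the nodes and outside
$[j_0,j_M]$, and be affine in $i$ between consecutive nodes. Its slopes there lie
between two positive constants. We have $|y-\bar u|\le CL^2$, except on the first
and last blocks, where $|y-\bar u|\le C(L^2+h)$. Since $h^2\le a^2\le L^3$, it
follows that $\|y-\bar u\|^2\le CL^4$.

Now insert a flat step at each node: set $\tilde y_i:=y_{j_k}$ if
$|i-j_k|\le a/h$ for some $k$, and $\tilde y_i:=y_i$ otherwise. Then
$\|\tilde y-y\|^2\le CMa^3$, and the first sum in \eqref{excess} vanishes for
$\tilde y$. The function $\tilde y$ consists of pieces of constant, bounded,
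nonnegative slope, separated by $2M$ isolated increments comparable to $a$. Only
the terms $e_i$ that involve these increments are nonzero. Each is at most $Ca^3$
by \eqref{mean}, \eqref{power}, and \eqref{balance}. Therefore
$X(\tilde y)\le C(L^4+a^3/L)\le CL^4$, and \eqref{upper} follows by minimality.

\noindent\textbf{Step 2:} We claim that, for fixed $\delta$ and large $n$,
\begin{equation}\label{count}
N_\delta(u)\le C\delta^{-3}L^{-1}\,.
\end{equation}
Call $i$ an \emph{edge} if $|d_i|\ge\delta a$. By \eqref{excess} and
\eqref{upper},
\[
\sum_{d_i<0}|d_i|+\sum_{z_i\le1/2}|d_i|\le CL^4=o(a)\,.
\]
Also $z_i\le C\min\{ih,1-ih\}$. So every edge has $d_i>0$, and $ih$ stays away
from $0$ and $1$.

Let $k:=\lfloor\delta a/(4Gh)\rfloor$. For $1\le j\le n-k$ let $\nu_j$ be the
number of edges in $\{j,\dots,j+k-1\}$. Then $\sum_j\nu_j=kN_\delta(u)$. Since
$\bar u_{j+k}-\bar u_j\le Gkh\le\delta a/4$, whenever $\nu_j\ge1$ we have
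\[
\zeta_{j+k}-\zeta_j\ge\nu_j\delta a-o(a)-\tfrac14\delta a
\ge\tfrac12\nu_j\delta a\,.
\]
Consequently
\[
4\|\zeta\|^2\ge h\sum_j(\zeta_{j+k}-\zeta_j)^2
\ge\tfrac14hk\,\delta^2a^2N_\delta(u)\ge c\,\delta^3L^5N_\delta(u)\,,
\]
and \eqref{count} follows from \eqref{upper}.

\noindent\textbf{Step 3:} We show that the truncated slope is almost constant
away from a small set of indices. Let $H:=G+2$, let $\tau_i$ be the truncation of
$\xi_i$ at $\pm H$, and put
\[
\Lambda_i:=\max\{|\xi_{i-1}|,|\xi_i|\}\,,\qquad
B:=\{i:\Lambda_i>2H\text{ and }\tau_i\ne\tau_{i-1}\}\,.
\]
If $i\in B$, then $|\xi_i-\xi_{i-1}|\ge\Lambda_i-H\ge\Lambda_i/2$, and so
$e_i\ge ch^{1-p}\Lambda_i^{-\beta}$. If in addition neither $i-1$ nor $i$ is an
edge, then $e_i\ge c\delta^{-\beta}L^5$ by \eqref{balance}. Hence \eqref{upper}
gives
\begin{equation}\label{Bcount}
\#B\le2N_\delta(u)+C\delta^\beta L^{-1}\,.
\end{equation}
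Taking $\delta=1$ and using \eqref{count}, we find that
\begin{equation}\label{Q}
Q:=4(\#B+1)\le C/L\,.
\end{equation}
If $i\notin B$, then either $\tau_i=\tau_{i-1}$ or $\psi(m_i)\ge c$. In both cases
$h^{1-p}|\tau_i-\tau_{i-1}|^p\le Ce_i$. By H\"older's inequality,
\begin{equation}\label{omega}
\sum_{i\notin B}|\tau_i-\tau_{i-1}|\le CL^{4/p}=:\omega\to0\,.
\end{equation}

\noindent\textbf{Step 4:} We claim that
\begin{equation}\label{lower}
\|\zeta\|^2\ge cQ^{-4}\,.
\end{equation}
Since $Q=o(n)$, we can choose $Q$ disjoint blocks of $3k$ consecutive indices,
whose cells lie in $K$, where now $kh\ge c/Q$. At most $Q/4$ blocks meet $B$, and
at most $Q/4$ contribute more than $4\omega/Q$ to \eqref{omega}. On each of the
other blocks the oscillation of $\tau_i$ is at most $4\omega/Q=o(kh)$. Fix one of
them, and let $j$ be one of its first $k$ indices.

Suppose first that $|\xi_i|<H$ throughout the block. Then $\xi_i=\tau_i$ there, so
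\[
|u_{j+2k}-2u_{j+k}+u_j|=o\big((kh)^2\big)\,,\qquad
|f_{j+2k}-2f_{j+k}+f_j|\ge(kh)^2\min_K|g''|\,.
\]
Otherwise all slopes in the block have the same sign and modulus at least $G+1$,
so that $|\zeta_{j+k}-\zeta_j|\ge kh\ge(kh)^2$. In both cases
\[
\zeta_j^2+\zeta_{j+k}^2+\zeta_{j+2k}^2\ge c(kh)^4\,.
\]
Summing over $j$, we see that the block contributes at least $c(kh)^5$ to
$\|\zeta\|^2$. There are at least $Q/2$ such blocks, and \eqref{lower} follows.

We can now conclude. By \eqref{upper}, \eqref{Q}, and \eqref{lower} we have
$cL^4\le\|\zeta\|^2\le CL^4$, which is the second estimate of the theorem. By
\eqref{upper} and \eqref{lower} we have $Q\ge c/L$, and hence $\#B\ge c/L$ for
large $n$. Fix $\delta$ so small that the last term in \eqref{Bcount} is at most
half of this lower bound. Then $N_\delta(u)\ge c/L$, and \eqref{count} gives the
opposite inequality.
\end{proof}

The example used against the Rudin--Osher--Fatemi model in
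\cite[Theorem 4.3]{DFLM} also applies to \eqref{min}. Staircase noise that is
coarser than $a$ is left essentially intact.

\begin{proposition}
Assume \eqref{power} and let $\lambda>4$. Let $s=s_n$ be an integer multiple of
$h$, with $s\to0$ and $s/a\to+\infty$. Let $u^n$ solve \eqref{min} with datum
$f^n(x):=s\lceil x/s\rceil$. Then, for every nondegenerate compact interval
$K\subset{]\lambda^{-1/2},1-\lambda^{-1/2}[}$,
\[
\int_K|u^n-f^n|^2\,dx=o\Big(\int_K|f^n(x)-x|^2\,dx\Big)\,.
\]
\end{proposition}

\begin{proof}
The levels \eqref{levels} tend to $\lambda^{-1/2}$ and $1-\lambda^{-1/2}$, so
$\bar u=f^n$ on $K$ for large $n$. All jumps of $\bar u$ have height $s$, except
that the first and the last may be smaller. Merge each of these two with the
neighboring jump. The resulting function $y$ satisfies $\|y-\bar u\|^2\le2s^3$,
and it has at most $1/s$ isolated jumps, with heights in $[s,2s]$. By
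\eqref{excess} and \eqref{balance},
\[
\lambda\|u^n-\bar u\|^2\le X(y)\le Cs^3+Cs^{-1}h^{1-p}(s/h)^{-\beta}
=Cs^3+Cs^2(a/s)^{3+\beta}=o(s^2)\,.
\]
On the other hand, $\int_K|f^n(x)-x|^2\,dx\ge cs^2$.
\end{proof}

\subsection{Absence of the staircase effect: The case $0<\ell<+\infty$}
At the critical decay a version of \cite[Theorem 4.8]{DFLM} does hold uniformly
in the mesh. It also covers data with edges, on which $\Fb_p$ is infinite.

\begin{theorem}\label{th:nostair}
Let $0<\ell<+\infty$, let $g\in PW^{2,p}(I)$, and let $\eta_n\rightharpoonup0$
weakly in $L^2(I)$. Let $\delta>0$ be less than half the distance between any two
points of $\Sigma_g\cup\{0,1\}$. There exists $\bar\lambda$ such that, for
$\lambda\ge\bar\lambda$ and $n$ large depending on $\lambda$, every solution of
\eqref{min} with datum $g+\eta_n$ has the following properties.
\begin{itemize}
\item[(a)] $|\xi_i-g'(ih)|<\delta$ whenever
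$\operatorname{dist}(ih,\Sigma_g)\ge\delta$.
\item[(b)] If $x\in\Sigma_g$ and $|[g](x)|>s_*$, then one of the indices with
$|ih-x|<\delta$ satisfies $|d_i-[g](x)|<\delta$, and all the others satisfy
$|\xi_i|<\sup_{I\setminus\Sigma_g}|g'|+\delta$.
\item[(c)] For every $x\in\Sigma_g$, some index with $|ih-x|<\delta$ satisfies
\[
|d_i|^{p-1}\ge\frac{\kappa}{1+\theta([g](x))}\,.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $y^n\in V_n$ satisfy $y^n\to g$ and $F_n(y^n)\to\B(g)$. For fixed $\lambda$,
any solutions $u^n$ satisfy
\[
F_n(u^n)+\lambda\|u^n-g\|^2\le F_n(y^n)+\lambda\|y^n-g\|^2
+2\lambda\int_I(u^n-y^n)\eta_n\,dx\,.
\]
Comparison with the zero function shows that $u^n$ is bounded in $BV(I)$. So is
$y^n$, and both sequences are relatively compact in $L^2(I)$. Hence the right-hand
side tends to $\B(g)$.

Suppose that the theorem is false. Then there are $\lambda_k\to+\infty$,
$n_k\to\infty$, and corresponding solutions $u^{n_k}$, each violating one of
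(a)--(c), such that
\[
F_{n_k}(u^{n_k})+\lambda_k\|u^{n_k}-g\|^2\le\B(g)+1/k\,.
\]
In particular $u^{n_k}\to g$. We drop the index $k$ and apply
Theorem~\ref{th:comp} and \eqref{refined}. Since $\inf\theta>0$, along a
subsequence we must have
\[
Z=\Sigma_g\qquad\text{and}\qquad
E(q^{n,x})\to\theta([g](x))\quad\text{for all }x\in\Sigma_g\,.
\]
For large $n$, property (a) now follows from Theorem~\ref{th:comp}(iv). Property
(c) holds because the first nonzero entry $d_i$ of $q^{n,x}$ satisfies
$\kappa|d_i|^{1-p}\le E(q^{n,x})$.

Let $|[g](x)|>s_*$. Since $2^p>2$, Proposition~\ref{pr:theta} shows that $T^n_x$
eventually consists of one index $j$, and $d_j\to[g](x)$. On each side of $j$ the
slopes near $x$ are bounded. Thus \eqref{eint} and H\"older's inequality give
$|\xi_i-\xi_{i'}|\le C|ih-i'h|^{1-1/p}$ for such $i,i'$ on the same side of $j$.
Together with Theorem~\ref{th:comp}(iv), this proves (b) for large $n$, and we
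have reached a contradiction.
\end{proof}

\begin{remark}
Property (c) applies to corners too. For the Lipschitz datum $g(x)=|x-\frac12|$,
with no noise and $\lambda$ large, the solutions have a jump between adjacent
pixels whose height stays bounded away from zero as $n\to\infty$. The conclusion
of \cite[Theorem 4.5]{DFLM} for Lipschitz data therefore has no discrete
counterpart at the critical decay either.
\end{remark}

\section{The two-dimensional case}\label{s:plane}

Let $\Omega:={]0,1[}^2$, and let $u$ take the constant values $u_i$,
$i\in\{1,\dots,n\}^2$, on the squares of side $h$. Let $D^+u$ be the gradient
formed with forward difference quotients, which are set to zero when they leave
the grid. At interior indices let $D^0u$ be the gradient formed with central
difference quotients, and let $\Delta_hu$ be the five-point Laplacian. We define
\[
F_n^{\Omega}(u):=h^2\sum_i|D^+u_i|
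+h^2\sum_{i\text{ interior}}\psi(|D^0u_i|)\,|\Delta_hu_i|^p\,.
\]
We shall use the potential kernel of $\Z^2$ (see \cite[Section 4.4]{LL}). After
normalization, this is a function $P$ with the symmetries of the lattice, positive
except for $P(0)=0$, such that for some constant $k_0$
\begin{equation}\label{kernel}
\Delta_1P=\delta_0\,,\qquad
P(i)=\tfrac1{2\pi}\log|i|+k_0+O(|i|^{-2})\quad\text{as }|i|\to\infty\,.
\end{equation}

\begin{theorem}
If $t^{2p-2}\psi(t)\to0$ as $t\to+\infty$, then $F_n^\Omega$ $\Gamma$-converges in
$L^1(\Omega)$ to the total variation $|Du|(\Omega)$. This holds in particular for
$p=2$ and $\psi(t)=(1+t^2)^{-3/2}$.
\end{theorem}

\begin{proof}
If $u^n\to u$ in $L^1(\Omega)$, then $D^+u^n\to Du$ in the sense of distributions.
This gives the lower bound.

Let $\Phi(x):=\frac1{2\pi}\log|x|$. Every $\varphi\in C_c^\infty(\R^2)$ equals
$\int\Phi(\cdot-y)\Delta\varphi(y)\,dy$, and the map $y\mapsto\Phi(\cdot-y)$ is
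continuous with values in $W^{1,1}(\Omega)$. Taking Riemann sums, we see that the
finite sums
\[
U=\sum_j\gamma_j\Phi(\cdot-x_j)\,,\qquad
\gamma_j\ne0\,,\quad x_j\in\R^2\text{ distinct}\,,
\]
are dense in $W^{1,1}(\Omega)$. It is therefore enough to prove the upper bound
for such a function $U$.

Let $\mathbf e:=(1,0)$ and $b(i):=\frac12\big(P(i)+P(i-\mathbf e)\big)$. Then
$\Delta_1b=\frac12(\delta_0+\delta_{\mathbf e})$. The source is split between two
pixels so that the central gradient vanishes at neither of them:
\begin{equation}\label{split}
b(2\mathbf e)-b(0)=b(-\mathbf e)-b(\mathbf e)=\tfrac12P(2\mathbf e)>0\,.
\end{equation}
Choose $i_j\in\Z^2$ with $hi_j\to x_j$, and set
\[
u^n_i:=\sum_j\gamma_j\Big(b(i-i_j)-k_0+\frac{\log h}{2\pi}\Big)\,.
\]
By \eqref{kernel}, $u^n\to U$ in $L^1(\Omega)$ and $D^+u^n\to\nabla U$ locally
uniformly in $\Omega\setminus\{x_j\}$. Also
$|D^+u^n_i|\le C\sum_j(h+h|i-i_j|)^{-1}$, so these gradients are equi-integrable.
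The first sum in $F_n^\Omega(u^n)$ thus tends to $\int_\Omega|\nabla U|\,dx$.

Finally, $\Delta_hu^n$ vanishes except at the indices $i_j$ and $i_j+\mathbf e$,
where it equals $\gamma_j/(2h^2)$. At these indices $t:=|D^0u^n_i|\ge c/h$ by
\eqref{split}, since the other poles contribute $O(1)$. The second sum therefore
has boundedly many nonzero terms, each at most
$Ch^{2-2p}\psi(t)\le Ct^{2p-2}\psi(t)\to0$.
\end{proof}

\end{document}
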